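# Estimating Polarization and Disagreement to Relative Error in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Polarization $\mathcal P$ and disagreement $\mathcal D$ are the standard summaries of an equilibrium in the Friedkin–Johnsen (FJ) model. Neumann, Dong and Peng (WWW'24) estimate them with additive error $\epsilon n$, using only queries to the network and the innate opinions. In well-connected networks both quantities can be far smaller than $n$, so this error can swamp them.

We give $(1\pm\epsilon)$-multiplicative estimators in the same query model. Consider any undirected graph with $n$ nodes, total edge weight $m$ and maximum subgraph density $\alpha$. Provided the quantity is positive, we estimate $\mathcal D$ and $\mathcal P$ in expected time

$$O\Big(\frac{n+m}{\epsilon^2\mathcal D}\Big)\qquad\text{and}\qquad O\Big(\frac1{\epsilon^2}\Big(\frac n{\mathcal P}+\min\Big\{\frac m{\mathcal P},\sqrt{\frac{m\alpha}{\mathcal P}}\Big\}\Big)\log\frac n{\mathcal P}\Big),$$

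respectively. For $m\ge n$, $\epsilon\le 1/24$ and values between $6\alpha/\epsilon^2$ and $n/32$, we prove that the first bound is optimal and that the second is optimal up to its logarithm.

If the variance of the innate opinions is bounded away from zero, the time for polarization depends only on $\epsilon$ and the average degree. For such opinions on large $d$-regular graphs ($d$ even), constant relative error takes $\Theta(d^2\log d)$ queries in the worst case. Hence the logarithm cannot be removed in general. Our main tool samples a random walk with probability proportional to its squared time average, and it can be much faster than simulating the walk once.

## 1 Introduction

Many theoretical studies of social media ask how a change to a network affects the opinions of its users. A common setting is the Friedkin–Johnsen (FJ) model [8]. Every node $u$ of an undirected weighted graph has a private *innate opinion* $s_u\in[0,1]$. It repeatedly sets its public *expressed opinion* to a weighted average of $s_u$ and the expressed opinions of its neighbors. The process converges to
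$$z=(I+L)^{-1}s,$$
where $L$ is the graph Laplacian. The equilibrium is usually summarized by its *polarization*, *disagreement* and *internal conflict* [2, 14]:
$$\mathcal P=\sum_{u}(z_u-\bar z)^2,\qquad \mathcal D=\sum_{uv\in E}w_{uv}(z_u-z_v)^2,\qquad \mathcal I=\sum_u(s_u-z_u)^2 .$$
Here $\bar z$ is the mean of $z$. We write $\mathcal{PD}=\mathcal P+\mathcal D$ for the polarization–disagreement index.

Xu, Bao and Zhang [22] approximate these measures within a factor $1\pm\epsilon$ after reading the whole input. Neumann, Dong and Peng [16] showed that a few queries suffice if one accepts additive error $\epsilon n$.

The difference between the two guarantees matters, because the FJ dynamics averages opinions. For independent random innate opinions on a $d$-regular expander, $\mathcal P$ has order $n/d^2$ and $\mathcal D$ has order $n/d$. The difficulty is also visible in practice. With uniformly random innate opinions and an oracle for them, the experiments in [16] show relative errors of 31% to 52% for disagreement. The authors trace this to computing $\mathcal D$ as a difference of much larger quantities.

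**Our contributions.** We study how many queries relative error requires. As in [16], an algorithm can do each of the following in constant time:

- sample a uniformly random node;
- look up the weighted degree $w_u$ of a node $u$;
- sample a neighbor $v$ of $u$ with probability $w_{uv}/w_u$;
- query an opinion oracle, which returns $s_u$ in one version of the model and $z_u$ in the other.

Let $m$ be the total edge weight and $\bar d=2m/n$ the average weighted degree. Let $\alpha=\max_{U\neq\emptyset} w(E[U])/|U|$ be the maximum *density* of a subgraph. For unweighted graphs, $\alpha$ is within a constant factor of the arboricity. Table 1 lists our results.

| Measure $\mathcal M$ | Oracle | $Q$ | Expected time | Theorem |
|---|---|---|---|---|
| $\mathcal P$ | $s_u$ | $\frac n{\mathcal P}+\min\{\frac m{\mathcal P},\sqrt{m\alpha/\mathcal P}\}$ | $O(\epsilon^{-2}Q\log\frac{2n}{\mathcal M})$ | 2 |
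| $\mathcal D$ | $s_u$ | $(n+m)/\mathcal D$ | $O(\epsilon^{-2}Q)$ | 8 |
| $\mathcal{PD}$ | $s_u$ | $\frac n{\mathcal{PD}}+\min\{\frac m{\mathcal{PD}},\alpha\}$ | $O(\epsilon^{-2}Q\log\frac{2n}{\mathcal M})$ | 9 |
| $\mathcal I$ | $s_u$ | $(n+m)/\mathcal I$ | $O(\epsilon^{-2}Q\log\frac{2n}{\mathcal M})$ | 10 |
| $\mathcal P$ | $z_u$ | $n/\mathcal P$ | $O(\epsilon^{-2}Q)$ | 11 |
| $\mathcal D$ | $z_u$ | $(n+m)/\mathcal D$ | $O(\epsilon^{-2}Q)$ | 11 |

*Table 1. Time for a $(1\pm\epsilon)$-approximation of a measure $\mathcal M>0$ on any undirected weighted graph. In every row, $\Omega(\epsilon^{-2}Q)$ queries are necessary when $n\le m\le\alpha n$, $\epsilon\le1/24$ and $6\alpha\epsilon^{-2}\le\mathcal M\le n/32$ (Theorem 12).*

The algorithms are given only $n$ and $\epsilon$. Their running times involve neither a condition number nor the maximum degree, and they are $o(n+m)$ once $\mathcal M=\omega(\epsilon^{-2}\log n)$.

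If the innate opinions have variance $\Omega(1)$, we estimate polarization in time $O(\epsilon^{-2}\bar d^{\,3}\log\bar d)$ on every graph with $\bar d\ge2$ (Corollary 3). On $d$-regular graphs this improves to $O(\epsilon^{-2}d^2\log d)$. For constant $\epsilon$, even $d$ and large $n$, the latter bound is tight, including the logarithm (Theorem 14). Disagreement admits no such bound: it can require $\Omega(n)$ queries even when the degrees are bounded and the variance is constant.

The upper bounds rest on two ideas.

(1) The obvious plan for polarization is to sample $n/\mathcal P$ nodes and run random walks from each. One walk per node already costs about $m/\mathcal P$ steps. We instead start with very short walks and repeatedly double their length, rejecting most of them along the way. Reversing the walk at random after each doubling makes the surviving walks *exactly* distributed in proportion to their squared time average. A second doubling procedure turns such a walk into an unbiased estimate of $\mathcal P/n$.

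(2) Disagreement is a sum of variances of discounted time averages. This gives a coin with success probability exactly $2\mathcal D/n$, so no large quantities have to be subtracted.

### 1.1 Related Work

The algorithms of [16] for the innate-opinion oracle use the local solver of Andoni, Krauthgamer and Pogrow [1]. They reach additive error $\epsilon n$ in time $\tilde O(\epsilon^{-4}\kappa^3)$, where $\kappa$ is a condition number. Feng, Li and Peng [7] estimate a single opinion within $\pm\epsilon$ using $O((1+\max_u w_u)\epsilon^{-2}\log\frac1\epsilon)$ queries, and they show that the dependence on the degree is necessary.

Sun, Sun, Zhou and Zhang [19] estimate the measures on unweighted graphs within $\pm\epsilon n$ in time $O(\bar d\epsilon^{-4})$. They also show that the FJ walk from a uniform node has expected length $\bar d$. Rescaling $\epsilon$ turns their bound into $O(\bar d\epsilon^{-4}(n/\mathcal P)^4)$ for relative error. For constant $\epsilon$ and $d$-regular graphs with $\mathcal P=\Theta(n/d^2)$, this is $O(d^9)$. Even an additive estimator with cost $\bar d\epsilon^{-2}$ would only give $O(d^5)$, compared with our $O(d^2\log d)$.

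The relative-error algorithms of [21, 22] read the entire graph. Kwok, Wei and Yang [12] obtain relative error in sublinear time for nonnegative linear functionals of solutions with a nonnegative right-hand side. Polarization and disagreement involve cancellation and are not of this form.

Several ingredients have precedents. Doubling a trajectory in a random direction appears in slice sampling [15] and in the No-U-Turn sampler [9]. Randomized levels are used for unbiased estimation in [18], and the variance of a conditional expectation is the subject of [20]. Variances of time averages of reversible chains are classically expressed through resolvents [11]. Estimating an unknown mean to relative error goes back at least to [3].

Adaptive sampling from a population of coins, including lower bounds via relative entropy, is studied in [10, 13]. Running times that depend on the answer and on the arboricity are familiar from subgraph counting [5]. Our graph lower bounds encode bits in edges, as in [6].

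### 1.2 Notation

The graph $G=(V,E,w)$ has positive edge weights and need not be connected. Its Laplacian is given by $(Lx)_u=\sum_v w_{uv}(x_u-x_v)$. Note that $m\le\alpha n$. Inner products and norms are *normalized*:
$$\langle x,y\rangle=\tfrac1n\sum_u x_uy_u,\qquad\|x\|_2^2=\langle x,x\rangle,\qquad \|x\|_1=\tfrac1n\sum_u|x_u|.$$
Products of vectors are entrywise.

The *walk* $(X_t)_{t\ge0}$ waits at a node $u$ for an exponential time of rate $w_u$ and then jumps to a sampled neighbor. We write $\mathbf E_u$ when $X_0=u$; otherwise $X_0$ is uniform. The transition matrices $P_t=e^{-tL}$ are symmetric and doubly stochastic. Hence a walk with a uniform start is stationary, and its law is invariant under time reversal. We set
$$F=(I+L)^{-1}=\int_0^\infty e^{-t}P_t\,dt,\qquad T_t=\int_0^tP_r\,w\,dr,$$
where $w=(w_u)_u$ is the degree vector. The expected number of jumps up to time $t$, starting from $u$, is $T_t(u)$, and $\|T_t\|_1=\bar dt$.

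We write $\Gamma(a)$ for the gamma distribution with density proportional to $t^{a-1}e^{-t}$. Real arithmetic and draws from uniform, exponential and gamma distributions take unit time.

To *estimate* a quantity means to return a $(1\pm\epsilon)$-approximation with probability at least $9/10$, where $\epsilon\in(0,1)$. The quantity is always assumed to be positive. The median of $O(\log\delta^{-1})$ runs has failure probability at most $\delta$.

## 2 Access to Oracle for Innate Opinions

In this section the oracle returns $s_u$. Our algorithms search for the scale of the answer by the following lemma. Proofs missing from the main text are in Appendix A.

**Lemma 1.** *Let $p\in(0,1]$ be unknown. Suppose that for every $i\ge1$ we can generate independent copies of a random variable $\hat p_i$ with*
$$\mathbf E(\hat p_i-p)^2\le\frac{\epsilon^2}{100}\Big(p2^{-i}+\frac{4^{-i}}i\Big).\tag{1}$$
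*Then we can estimate $p$. If one copy takes expected time $O(2^ipT)$, the total expected time is $O(T)$. If one copy takes expected time $O(i2^ipT+T)$, the total is $O(T\log(2/p))$.*

In particular, suppose that we can sample in expected time $t$ a variable $R$ with $\mathbf ER=p$ and $\mathbf ER^2=O(p)$. The mean of $O(2^i\epsilon^{-2})$ copies satisfies (1), so we can estimate $p$ in expected time $O(\epsilon^{-2}t/p)$.

### 2.1 Estimating the Polarization

**Theorem 2.** *Given an oracle for innate opinions, $\mathcal P$ can be estimated in expected time*
$$O\Big(\epsilon^{-2}\Big(\frac n{\mathcal P}+\min\Big\{\frac m{\mathcal P},\sqrt{\frac{m\alpha}{\mathcal P}}\Big\}\Big)\log\frac n{\mathcal P}\Big).$$

**Corollary 3.** *Suppose that the variance $\sigma^2=\|s-\bar s\mathbf 1\|_2^2$ is at least a positive constant. Then $\mathcal P$ can be estimated in expected time $O(\epsilon^{-2}d^3\log d)$ if the average weighted degree is at most $d$, where $d\ge2$. If all weighted degrees are at most $d$, the time is $O(\epsilon^{-2}d^2\log d)$.*

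*Proof.* Let $x=s-\bar s\mathbf 1$. Then $\langle x,Lx\rangle\le m/n\le d/2$. Applying Jensen's inequality to the convex function $(1+\lambda)^{-2}$ in an eigenbasis of $L$ gives
$$\mathcal P/n=\langle x,F^2x\rangle\ge\sigma^2\big(1+d/(2\sigma^2)\big)^{-2}=\Omega(d^{-2}).$$
Now apply Theorem 2, using $\alpha\le d/2$ for the second claim. ∎

We now develop the algorithm. Fix $x\in[-1,1]^V$ and let $y=Fx$. Eventually $x$ will be an approximately centered copy of $s$, so that $\|y\|_2^2\approx\mathcal P/n$.

**Time averages.** For $t>0$ define
$$Y_t=\frac1t\int_0^tx(X_r)\,dr\in[-1,1],\qquad\psi_t(u)=\mathbf E_uY_t^2 .$$
The next lemma shows that time averages estimate $y$, and that they are small whenever $y$ is small.

**Lemma 4.**

*(a) $\|\psi_t\|_2\le(1+2/t)\|y\|_2$ and $\|\psi_t\|_1\le(1+2/t)\langle x,y\rangle$.*

*(b) If $\tau\sim\Gamma(2)$ is independent of the walk, then $\mathbf E_uY_\tau=y_u$.*

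*(c) If $\tau\sim\Gamma(3)$ is independent of the walk, then $\mathbf EY_\tau^2=\langle x,y\rangle$.*

Our walks will start from non-uniform distributions, which may favor expensive nodes. The density of the graph limits this effect.

**Lemma 5.** *For all $t>0$ and $h\in[0,1]^V$,*
$$\langle h,T_t\rangle\le1+9t\min\Big\{\bar d,\ \alpha\|h\|_1,\ \sqrt{\bar d\alpha}\,\|h\|_2\Big\}.$$

**Growing a walk.** A *tilted sample* of a distribution $\nu$ on $[-1,1]$ is the outcome of drawing $Y\sim\nu$, returning it with probability $Y^2$, and failing otherwise. A tilted sample of $Y_t$ usually fails, and we want to detect failure before paying for the whole walk. Let
$$\rho(Y,Y')=\frac{(Y+Y')^2}{2(Y^2+Y'^2)}\in[0,1],$$
with the convention $0/0=0$. Then
$$\frac{Y^2+Y'^2}2\,\rho(Y,Y')=\Big(\frac{Y+Y'}2\Big)^2.\tag{2}$$

> **Algorithm 1: Grow$(t,J)$.** Let $t_j=2^{j-J}t$.
>
> 1. Sample a uniform node $a$. Walk from $a$ for time $t_0$, and let $b$ be the endpoint and $Y$ the time average. Fail with probability $1-Y^2$.
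> 2. For $j=0,\dots,J-1$:
>    - Walk from $b$ for time $t_j$, and let $b'$ be the endpoint and $Y'$ the time average.
>    - Fail with probability $1-\rho(Y,Y')$.
>    - Set $Y\leftarrow(Y+Y')/2$ and $b\leftarrow b'$. Then swap $a$ and $b$ with probability $1/2$.
> 3. Return $(a,Y)$.

**Lemma 6.** *Let $J\ge1$. The output of Algorithm 1 is distributed as if we chose a uniform node $a$ and took a tilted sample of $Y_t$ for the walk started at $a$. The expected running time is $O\big((1+t)(JB+\bar d2^{-J})\big)$, where*
$$B=1+\min\Big\{\bar d,\ \alpha\langle x,y\rangle,\ \sqrt{\bar d\alpha}\,\|y\|_2\Big\}.$$

*Proof.* We claim that after $j$ iterations, for every bounded measurable $\varphi$,
$$\mathbf E[\varphi(a,b,Y);\ \text{no failure}]=\mathbf E\big[\varphi(X_0,X_{t_j},Y_{t_j})\,Y_{t_j}^2\big].\tag{3}$$
This holds for $j=0$ by Step 1.

Assume (3) for $j$. Consider a stationary walk of duration $r=2t_j$, and let $Y^{(1)},Y^{(2)}$ be the averages over its two halves. By (3) and the Markov property, after one more iteration the left-hand side equals
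$$\mathbf E\Big[\frac{\varphi(X_0,X_r,Y_r)+\varphi(X_r,X_0,Y_r)}2\,(Y^{(1)})^2\rho(Y^{(1)},Y^{(2)})\Big].$$
Time reversal exchanges $X_0$ with $X_r$ and $Y^{(1)}$ with $Y^{(2)}$, and it fixes $Y_r$. Applying it to the second summand gives
$$\mathbf E\Big[\varphi(X_0,X_r,Y_r)\,\frac{(Y^{(1)})^2+(Y^{(2)})^2}2\,\rho(Y^{(1)},Y^{(2)})\Big].$$
By (2) this is $\mathbf E[\varphi(X_0,X_r,Y_r)Y_r^2]$, which proves (3). The case $j=J$ is the first assertion.

Step 1 takes expected time $O(1+\bar dt2^{-J})$. By (3) and time reversal, iteration $j$ is reached with $b=u$ with probability $\psi_{t_j}(u)/n$. Its expected cost is therefore $O(\langle\psi_{t_j},\mathbf 1+T_{t_j}\rangle)$. By Lemmas 5 and 4(a), this is $O((2+t_j)B)$. Summing over $j$ completes the proof. ∎

**From the second moment to the squared mean.** A tilted sample succeeds with probability $\mathbf EY^2$, whereas polarization calls for $(\mathbf EY)^2$. Algorithm 2 bridges this gap by doubling the *number* of samples. A test on separate samples, with thresholds $\theta_k$, decides when to stop.

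> **Algorithm 2: Square$(\nu,J)$.** The input is a tilted sample $Y$ of $\nu$. If it failed, return $0$.
>
> For $k=1,2,4,\dots,2^J$:
>
> 1. Let $Y'$ be the mean of $k$ fresh samples of $\nu$. Let each of $S$ and $S'$ be the sum of $k$ further fresh samples.
> 2. If $k=2^J$ or $\min\{|S|,|S'|\}\ge\theta_k$, return $2YY'/(Y^2+Y'^2)$.
> 3. With probability $1-\rho(Y,Y')$ return $0$. Otherwise set $Y\leftarrow(Y+Y')/2$.

**Lemma 7.** *Let $\nu$ be a distribution on $[-1,1]$ with mean $\mu$ and second moment $\psi$, and let $h=\psi+|\mu|$ and $J\ge1$. Let $R$ be the output of Algorithm 2, with all expectations including the randomness of the tilted sample. Then $\mathbf ER=\mu^2$. Moreover:*

*(a) If $\theta_k=1$, then $\mathbf ER^2\le3h^2+2^{-J}$ and the expected number of fresh samples is $O(Jh)$.*

*(b) If $\theta_k=4\sqrt{Jk}$, then $\mathbf ER^2\le2\mu^2+3\cdot2^{-J}$ and the expected number of fresh samples is $O(J)$.*

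Whether a fresh sample is needed is decided before it is drawn. So the expected time spent on fresh samples is their expected number times the expected cost of one sample.

#### 2.1.1 Proof of Theorem 2

*Step 1: An unbiased estimator for $\|y\|_2^2$.* Let $\nu_u$ be the law of $Y_\tau$ for the walk started at $u$, where $\tau\sim\Gamma(2)$. Draw $\tau\sim\Gamma(2)$ and run Grow$(\tau,J)$. If it fails, set $R=0$. If it returns $(a,Y)$, let $R$ be the output of Square$(\nu_a,J)$ on input $Y$, with $\theta_k=1$.

By Lemma 6, this amounts to running Algorithm 2 on $\nu_a$ for a uniform node $a$. By Lemma 4(b), $\nu_u$ has mean $y_u$. The vector of second moments is $\psi=\int_0^\infty te^{-t}\psi_t\,dt$, so Lemma 4(a) gives $\|\psi\|_2\le3\|y\|_2$. Thus $h=\psi+|y|$ has entries in $[0,2]$ and satisfies $\|h\|_2\le4\|y\|_2$. Averaging Lemma 7(a) over $a$ yields
$$\mathbf ER=\|y\|_2^2,\qquad\mathbf ER^2\le48\|y\|_2^2+2^{-J}.\tag{4}$$

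The fresh samples cost $O\big(J\int_0^\infty te^{-t}\langle h,\mathbf 1+T_t\rangle\,dt\big)$ in expectation. We bound this by Lemma 5 applied to $h/2$, and add the cost from Lemma 6. The expected time for one copy of $R$ is
$$O\Big(J\big(1+\min\{\bar d,\sqrt{\bar d\alpha}\,\|y\|_2\}\big)+\bar d2^{-J}\Big).\tag{5}$$

*Step 2: Centering.* Let $p=\mathcal P/n\le1/4$ and let $C$ be a large constant. To generate $\hat p_i$, first compute the mean $c$ of $N=\lceil Ci2^i/\epsilon\rceil$ uniformly sampled innate opinions. The squared error $\Delta=(c-\bar s)^2$ satisfies $\mathbf E\Delta\le1/N$ and $\mathbf E\Delta^2\le1/N^2$. Put $x=s-c\mathbf 1$. Since $F\mathbf 1=\mathbf 1$ and $\bar z=\bar s$, we have $\|y\|_2^2=p+\Delta$.

Let $\hat p_i$ be the mean of $N'=\lceil C2^i/\epsilon^2\rceil$ copies of $R$ with $J=2i$. By (4),
$$\mathbf E(\hat p_i-p)^2\le\mathbf E\Delta^2+\frac{48(p+\mathbf E\Delta)+4^{-i}}{N'}.$$
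This implies (1) when $C$ is large enough.

*Step 3: Running time.* Let $B_0=1+\min\{\bar d,\sqrt{\bar d\alpha p}\}$. The factor multiplying $J$ in (5) is at most $B_0(1+\Delta/p)$, whose expectation is at most $B_0(1+2^{-i}/(ip))$. Hence $\hat p_i$ takes expected time
$$O\big(\epsilon^{-2}(i2^iB_0+B_0/p+\bar d)\big).$$
Since $\alpha\ge\bar d/2$, we have $\bar d=O(B_0/p)$. Lemma 1 now gives total time $O(\epsilon^{-2}(B_0/p)\log(2/p))$. Finally,
$$B_0/p=n/\mathcal P+\min\{2m/\mathcal P,\sqrt{2m\alpha/\mathcal P}\}.\qquad∎$$

### 2.2 Estimating the Disagreement

**Theorem 8.** *Given an oracle for innate opinions, a coin with success probability exactly $2\mathcal D/n$ can be flipped in expected time $O(1+\bar d)$. Consequently, $\mathcal D$ can be estimated in expected time $O(\epsilon^{-2}(n+m)/\mathcal D)$.*

*Proof.* Let $A=\int_0^\infty e^{-t}s(X_t)\,dt\in[0,1]$. Then $\mathbf E_uA=z_u$, and stationarity gives
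$$\mathbf EA^2=2\int_0^\infty\!\!\int_0^\infty e^{-2t-r}\langle s,P_rs\rangle\,dr\,dt=\langle s,z\rangle .$$
Since $s-z=Lz$, it follows that
$$\sum_u\mathbf{Var}_u(A)=n\langle s-z,z\rangle=\mathcal D .$$
Run two independent walks from the same uniform node, and let $Z$ be the difference of their values of $A$. Then $\mathbf EZ^2=2\mathcal D/n$. The coin succeeds if $\xi<Z^2$, where $\xi$ is uniform on $[0,1]$.

We evaluate this comparison lazily, as in the series method [4]. Let $Z_k$ be the difference when both integrals are truncated at the integer time $k$. Then $|Z^2-Z_k^2|\le2e^{-k}$, so the outcome is known as soon as $|\xi-Z_k^2|>2e^{-k}$.

Conditioned on the two complete walks, the interval $[k,k+1]$ has to be simulated with probability at most $4e^{-k}$. Each walk makes $\bar d$ jumps in this interval in expectation. The expected time is therefore $O(1+\bar d)$, and Lemma 1 gives the second claim. ∎

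### 2.3 Estimating Other Measures

**Theorem 9.** *Given an oracle for innate opinions, $\mathcal{PD}$ can be estimated in expected time $O\big(\epsilon^{-2}(n/\mathcal{PD}+\min\{m/\mathcal{PD},\alpha\})\log(2n/\mathcal{PD})\big)$.*

*Proof.* Draw $\tau\sim\Gamma(3)$ and let $R$ indicate that Grow$(\tau,J)$ succeeds. By Lemmas 6 and 4(c), $\mathbf ER=\mathbf ER^2=\langle x,Fx\rangle$. For $x=s-c\mathbf 1$ this equals $p+\Delta$, where now $p=\mathcal{PD}/n$. By Lemma 6, the expected time is $O(J(1+\min\{\bar d,\alpha(p+\Delta)\})+\bar d2^{-J})$. Steps 2 and 3 of Section 2.1.1 now apply with $B_0=1+\min\{\bar d,\alpha p\}$. ∎

Taking $x=s$ and omitting the centering gives the bound of Theorem 2 for the controversy $\mathcal C=\sum_uz_u^2$. In the same way it gives the bound of Theorem 9 for $\mathcal D+\mathcal C$. In both cases the logarithm is $\log(2n/\mathcal M)$.

More generally, every nonnegative index that is polynomial in $F$ can be estimated. Internal conflict is the case $f(\xi)=(1-\xi)^2$ of the next theorem.

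**Theorem 10.** *Fix a real polynomial $f$ with $0\le f\le1$ on $[0,1]$, and let $\mathcal M=s^\top f(F)s$. Given an oracle for innate opinions, $\mathcal M$ can be estimated in expected time $O_f\big(\epsilon^{-2}\frac{n+m}{\mathcal M}\log\frac{2n}{\mathcal M}\big)$.*

## 3 Access to Oracle for Expressed Opinions

In this section the oracle returns $z_u$. The experiments in [16] improve the accuracy for disagreement by sampling uniform edges. The following bound needs no such queries. It uses the fact that an equilibrium cannot fluctuate much along a walk.

**Theorem 11.** *Given an oracle for expressed opinions, $\mathcal P$ can be estimated in expected time $O(\epsilon^{-2}n/\mathcal P)$ and $\mathcal D$ in expected time $O(\epsilon^{-2}(n+m)/\mathcal D)$.*

*Proof.* For independent uniform nodes $u,v$, the variable $(z_u-z_v)^2/2\in[0,1]$ has mean $\mathcal P/n$. Lemma 1 gives the first bound.

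For the second, let $R_t$ be the sum of $(z_u-z_v)^2$ over all jumps $u\to v$ of the walk up to time $t$. Let $\gamma_u=\sum_vw_{uv}(z_u-z_v)^2$. Then $\mathbf E_uR_t=\int_0^t(P_r\gamma)_u\,dr$, so $\mathbf ER_1=2\mathcal D/n$.

We have $\gamma=2z\,Lz-L(z^2)$ and $2z\,Lz=2z(s-z)\le1/2$. Hence, for every $u$ and $t\le1$,
$$\mathbf E_uR_t\le t/2+(P_t(z^2))_u-z_u^2\le3/2 .$$
Let $q_1,q_2,\dots\in[0,1]$ be the summands of $R_1$. The strong Markov property at the jump times gives
$$\mathbf ER_1^2=\mathbf E\sum_jq_j^2+2\,\mathbf E\sum_jq_j\sum_{j'>j}q_{j'}\le4\,\mathbf ER_1 .$$
Sampling $R_1$ takes expected time $O(1+\bar d)$, so Lemma 1 applies. ∎

## 4 Lower Bounds

Our lower bounds hold for simple unweighted graphs, which may be disconnected. They hold even if the algorithm can also access any node by name, ask for its $i$-th neighbor, test whether two nodes are adjacent, and sample uniform edges.

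### 4.1 Matching the Bounds in Table 1

**Theorem 12.** *Let $\epsilon\le1/24$, $n\le m\le\alpha n$ and $6\alpha\epsilon^{-2}\le\Phi\le n/32$. Fix a row of Table 1, and evaluate its entry $Q$ at $\mathcal M=\Phi$. Every algorithm that estimates $\mathcal M$ makes $\Omega(\epsilon^{-2}Q)$ queries in expectation on some input with $n$ nodes, at most $m$ edges, density at most $\alpha$ and $\mathcal M=\Theta(\Phi)$.*

We reduce from a counting problem. Its input consists of $M$ blocks of $k$ bits. A block is either *blank* (all zeros) or *marked* (exactly one 1). One of these two types is designated *rare*. Each rare block has value $a>0$, each other block has value $b$, and the task is to estimate the total value.

**Lemma 13.** *Let $\epsilon\le1/24$, $0<f\le1/4$, $fM\ge6\epsilon^{-2}$ and $0\le b\le af$. Every algorithm that estimates the total value reads $\Omega(k/(\epsilon^2f))$ bits in expectation on some input whose total value lies in $[afM/2,\,4afM]$.*

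*Proof of Theorem 12.*

*The term $n/\Phi$ for $\mathcal P$ and $\mathcal{PD}$.* Take $k=1$, $f=8\Phi/n$ and $M=\lceil n/8\rceil$. Represent a block by two isolated nodes, with opinions $(0,1)$ if it is marked and $(\frac12,\frac12)$ if it is blank. All other nodes are isolated and have opinion $\frac12$. Let marked blocks be rare, so that $a=\frac12$ and $b=0$. Lemma 13 gives the bound $\Omega(\epsilon^{-2}n/\Phi)$. It applies to both oracles, since $z=s$.

*A gadget.* For a positive integer $\lambda$, let $d=k\lambda$. Represent a block by four copies $A,A',B,B'$ of $\mathbb Z_d$. Partition the shifts $r\in\mathbb Z_d$ into $k$ classes of size $\lambda$, one class for each bit. For every shift $r$ and every $i\in\mathbb Z_d$, add the following edges.

- If the bit of $r$ is 0, join $i\in A$ to $i+r\in A'$, and join $i\in B$ to $i+r\in B'$.
- If the bit of $r$ is 1, join $i\in A$ to $i+r\in B'$, and join $i\in B$ to $i+r\in A'$.

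The gadget is simple and $d$-regular. We order adjacency lists by shift, so every graph query can be answered by reading at most one bit.

Set $s=1$ on $A\cup A'$ and $s=0$ on $B\cup B'$. Pad the graph with isolated nodes of opinion $\frac12$, so that $\bar s=\frac12$. On one gadget, $s-\frac12\mathbf 1$ is an eigenvector of $L$ whose squared entries sum to $d$. Its eigenvalue is $\ell=0$ for a blank block and $\ell=2\lambda$ for a marked block. The gadget therefore contributes
$$\frac d{(1+\ell)^2},\qquad\frac{d\ell}{(1+\ell)^2},\qquad\frac d{1+\ell},\qquad\frac{d\ell^2}{(1+\ell)^2}$$
to $\mathcal P$, $\mathcal D$, $\mathcal{PD}$ and $\mathcal I$, respectively.

We use $M=\lceil\Phi/(fd)\rceil$ gadgets, with parameters satisfying
$$d\le\alpha,\qquad\max\{8\Phi/n,\ 4d\Phi/m\}\le f\le1/4.\tag{6}$$
Then the gadgets have $4dM\le n$ nodes and $2d^2M\le m$ edges in total, their density is at most $\alpha$, and $fM\ge6\epsilon^{-2}$. In each case below $a=\Theta(d)$, so $afM=\Theta(\Phi)$.

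*Disagreement and internal conflict.* Let marked blocks be rare. Take $\lambda=1$, $k=d=\lfloor m/n\rfloor$ and $f=8\Phi/n$. Then (6) holds and $b=0$, so Lemma 13 gives $\Omega(\epsilon^{-2}m/\Phi)$.

For the expressed-opinion oracle, change the innate opinions of blank gadgets from $1,0$ to $\frac23,\frac13$. Then $z=\frac23$ on $A\cup A'$ and $z=\frac13$ on $B\cup B'$ in every gadget. The oracle thus reveals no bits, and the disagreement is unchanged.

*Polarization.* Let blank blocks be rare. Put
$$d_0=\min\{\alpha,\ m/(32\Phi)\},\qquad f=8d_0\Phi/m,\qquad\lambda=\lceil f^{-1/2}\rceil .$$
The hypotheses imply $8\Phi/n\le f\le1/4$. Also, $d_0/\sqrt f=\Theta(\min\{m/\Phi,\sqrt{m\alpha/\Phi}\})$.

If $\lambda>d_0$, then $d_0/\sqrt f\le2/f=O(n/\Phi)$, and the first construction suffices. Otherwise take $k=\lfloor d_0/\lambda\rfloor$. Then $d\le d_0$, so (6) holds. Moreover $a=d$ and $b=d/(1+2\lambda)^2\le af$. Lemma 13 gives $\Omega(\epsilon^{-2}k/f)=\Omega(\epsilon^{-2}d_0/\sqrt f)$.

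*The index $\mathcal{PD}$.* If $d_0<2$, the first construction suffices. Otherwise let blank blocks be rare, and take $f=1/4$, $\lambda=2$ and $k=\lfloor d_0/2\rfloor$. Then (6) holds and $b=a/5$. Lemma 13 gives $\Omega(\epsilon^{-2}d_0)$. ∎

In the instances for disagreement with the innate-opinion oracle, at least half of the nodes lie in gadgets. Hence $s$ has variance at least $1/8$. Choosing $m=dn$, $\alpha=d$ and $\Phi=6d\epsilon^{-2}$ gives a lower bound of $\Omega(n)$ for large $n$. So Corollary 3 has no analogue for $\mathcal D$.

### 4.2 The Logarithmic Factor

The next theorem matches the second bound of Corollary 3 for constant $\epsilon\le1/2$.

**Theorem 14.** *Let $d$ be even and sufficiently large, and let $q=d/2+1$ and $M\ge q^2$. There is a simple $d$-regular graph on $Mq^2$ nodes with the following property. Suppose an algorithm knows the graph and estimates $\mathcal P$ with $\epsilon=1/2$ for all $s\in\{0,1\}^V$ of variance at least $1/5$. Then it reads $\Omega(d^2\log d)$ innate opinions in expectation for some such $s$.*

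The reason is that the same polarization can come from a few strongly biased communities or from many weakly biased ones. There are $\Theta(\log d)$ scales of bias, and we show that the same queries cannot serve all of them.

## 5 Conclusion

We gave relative-error estimators for the standard FJ measures on arbitrary undirected weighted graphs. In the parameter range of Theorem 12 they are optimal up to at most one logarithmic factor. They also show that polarization can be estimated polynomially faster than a disagreement of the same size.

Two questions remain open. Theorem 12 does not cover values below $6\alpha/\epsilon^2$, where faster algorithms may exist. Also, we have shown that the logarithm is necessary only in the setting of Theorem 14.

## A Omitted Proofs

### A.1 Proof of Lemma 1

In round $i=1,2,\dots$ compute the median of three copies of $\hat p_i$, and return it if it is at least $2^{1-i}$. Call a number *good* for round $i$ if it is within $\frac\epsilon2\max\{p,2^{-i}\}$ of $p$. By (1) and Markov's inequality, one copy is bad with probability at most
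$$q_i=\tfrac1{25}\big(\min\{p2^i,(p2^i)^{-1}\}+1/i\big).$$
The median is bad with probability at most $3q_i^2<1/16$. Moreover, $\sum_i3q_i^2\le\frac6{625}(\frac83+2)<\frac1{10}$.

If $p<2^{-i}$, a good median is smaller than $2^{1-i}$ and is not returned. So if all medians are good, the output is within $\epsilon p/2$ of $p$.

Let $i^*=\lceil\log_2(4/p)\rceil$. For $i\ge i^*$, a good median is at least $p/2\ge2^{1-i}$ and is returned. Hence round $i^*+j$ is executed with probability at most $16^{-j}$, and this event is independent of the cost of that round. Summing the expected costs of the rounds gives both time bounds. ∎

### A.2 Proof of Lemma 4

Let $\Sigma_a=\int_0^aP_r\,dr$. Expanding the square and using the Markov property gives
$$\psi_t=\frac2{t^2}\int_0^tP_{t-a}\big(x\cdot\Sigma_ax\big)\,da.\tag{7}$$

Consider an eigenvector of $L$ with eigenvalue $\lambda\ge0$. The corresponding eigenvalue $g=\int_0^ae^{-\lambda r}dr$ of $\Sigma_a$ satisfies $0\le g\le a$ and $\lambda g\le1$. Thus $g\le(1+a)/(1+\lambda)$, and therefore
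$$\|\Sigma_ax\|_2\le(1+a)\|y\|_2,\qquad\langle x,\Sigma_ax\rangle\le(1+a)\langle x,y\rangle .$$
The matrix $P_{t-a}$ preserves means and does not increase $\|\cdot\|_2$. Also $|x|\le1$ and $\psi_t\ge0$. Part (a) now follows from (7), because $\frac2{t^2}\int_0^t(1+a)\,da=1+\frac2t$.

Exchanging the order of integration shows that $\int_0^\infty e^{-t}\Sigma_t\,dt=F$. Since $\mathbf E_uY_t=(\Sigma_tx)_u/t$ and $\Gamma(2)$ has density $te^{-t}$, this proves (b).

For (c), the density is $t^2e^{-t}/2$, and (7) gives
$$\mathbf EY_\tau^2=\int_0^\infty e^{-t}\int_0^t\langle x,\Sigma_ax\rangle\,da\,dt=\int_0^\infty e^{-a}\langle x,\Sigma_ax\rangle\,da=\langle x,Fx\rangle.\qquad∎$$

### A.3 Proof of Lemma 5

We may assume $m>0$. Let
$$U=\int_0^\infty e^{-r/t}P_r\,w\,dr=(t^{-1}I+L)^{-1}w .$$
Then $T_t\le eU$ entrywise and $\|U\|_1=\bar dt$. Write $U=U'+g$, where $U'=\min\{U,3\alpha t\}$ and $g\ge0$. We first show that $\|g\|_1\le1/4$.

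We have $U_u\ge3\alpha t$ wherever $g_u>0$. Also, $g_u$ is a nondecreasing 1-Lipschitz function of $U_u$, so $(g_u-g_v)(U_u-U_v)\ge(g_u-g_v)^2$. Hence
$$g^\top w=t^{-1}g^\top U+g^\top LU\ge3\alpha\sum_ug_u+g^\top Lg .$$

For an upper bound on $g^\top w$, the definition of $\alpha$ gives
$$\sum_{uv\in E}w_{uv}\min\{g_u,g_v\}=\int_0^\infty w\big(E[\{u:g_u>\theta\}]\big)\,d\theta\le\alpha\sum_ug_u .$$
Together with $|a|\le a^2+1/4$, this yields
$$g^\top w=\sum_{uv\in E}w_{uv}\big(2\min\{g_u,g_v\}+|g_u-g_v|\big)\le2\alpha\sum_ug_u+g^\top Lg+\frac m4 .$$
Comparing the two bounds gives $\alpha\sum_ug_u\le m/4\le\alpha n/4$, as claimed. In particular $\langle h,g\rangle\le1/4$.

The remaining part satisfies $\|U'\|_1\le\bar dt$ and $\|U'\|_\infty\le3\alpha t$, and hence $\|U'\|_2\le t\sqrt{3\bar d\alpha}$. Hölder's inequality gives
$$\langle h,U'\rangle\le3t\min\{\bar d,\ \alpha\|h\|_1,\ \sqrt{\bar d\alpha}\,\|h\|_2\}.$$
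Adding the two parts and multiplying by $e<3$ proves the lemma. ∎

### A.4 Proof of Lemma 7

We may assume $h>0$, since otherwise the tilted sample always fails. Throughout, $k$ ranges over $1,2,4,\dots,2^J$. Imagine that all sums $S,S'$ are drawn in advance, and let $\kappa$ be the first level at which the condition in Step 2 holds. Then $\kappa$ is independent of all other randomness. Let $\nu_k$ be the law of the mean of $k$ samples of $\nu$.

*Distribution of $Y$.* Condition on $\kappa$. For $k\le\kappa$, we claim that level $k$ is reached with $Y$ in a set $\mathcal A$ with probability $\int_{\mathcal A}Y^2\,d\nu_k$. This holds for $k=1$. For independent $Y,Y'\sim\nu_k$, symmetry and (2) give
$$\mathbf E\Big[\varphi\Big(\frac{Y+Y'}2\Big)Y^2\rho(Y,Y')\Big]=\mathbf E\Big[\varphi\Big(\frac{Y+Y'}2\Big)\Big(\frac{Y+Y'}2\Big)^2\Big],$$
which is the induction step. The same symmetry shows that
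$$\mathbf E[R\mid\kappa=k]=\mathbf E\Big[Y^2\,\frac{2YY'}{Y^2+Y'^2}\Big]=\mathbf E[YY']=\mu^2 .$$
Since $|R|\le1$ and $\int Y^2d\nu_k\le\mu^2+\psi/k$, we also obtain
$$\mathbf ER^2\le\mu^2+\psi\,\mathbf E[1/\kappa].\tag{8}$$

*Number of samples.* The expected number of fresh samples is at most
$$\sum_k3k\Pr(\kappa\ge k)\Big(\mu^2+\frac\psi k\Big)\le3(J+1)\psi+3\sum_kk\mu^2\Pr(\kappa\ge k).$$
If $k|\mu|\ge2\theta_k$, Chebyshev's inequality gives $\Pr(|S|<\theta_k)\le4\psi/(k\mu^2)$. Then $\Pr(\kappa\ge2k)\le8\psi/(k\mu^2)$, so the term for $2k$ in the last sum is at most $16\psi$. Otherwise that term is at most $2k\mu^2$. The term for $k=1$ is $\mu^2\le\psi$. The expected number of samples is therefore
$$O\Big(J\psi+\sum_{k:\ k|\mu|<2\theta_k}k\mu^2\Big).\tag{9}$$

*Part (a).* The geometric sum in (9) is at most $4|\mu|$, which gives $O(Jh)$ samples.

Suppose $k\le1/h$ and $k<2^J$. Then $\mathbf ES^2\le k\psi+k^2\mu^2\le kh$. Since $S$ and $S'$ are independent, Markov's inequality gives $\Pr(\kappa=k)\le(kh)^2$. Treating the cases $\kappa=2^J$ and $\kappa>1/h$ separately, we get
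$$\mathbf E[1/\kappa]\le2^{-J}+h+\sum_{k\le1/h}kh^2\le2^{-J}+3h .$$
By (8), $\mathbf ER^2\le\mu^2+3\psi h+2^{-J}\le3h^2+2^{-J}$.

*Part (b).* The sum in (9) runs over levels with $k\mu^2<64J$, so it is $O(J)$.

Suppose $k\mu^2\le J$ and $k<2^J$. Hoeffding's inequality gives
$$\Pr(\kappa=k)\le\Pr\big(|S-k\mu|\ge3\sqrt{Jk}\big)\le2e^{-9J/2}\le2^{-J}.$$
At levels with $k\mu^2>J$ we have $1/k\le\mu^2$. Hence $\mathbf E[1/\kappa]\le\mu^2+3\cdot2^{-J}$, and (8) completes the proof. ∎

### A.5 Proof of Theorem 10

We use a classical fact [17]: a real polynomial that is nonnegative on $[0,1]$ can be written as
$$f(\xi)=g_1(\xi)^2+\xi(1-\xi)g_2(\xi)^2$$
with real polynomials $g_1,g_2$. Put $\chi=g_1(F)s$ and $\chi'=F^{1/2}g_2(F)s$.

Let $U$ be a uniform node, and let $U'$ be the position of a walk from $U$ at an independent $\Gamma(1)$ time. Then $U'$ is uniform and $\Pr(U'=v\mid U=u)=F_{uv}$. Therefore
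$$\frac{\mathcal M}n=\|\chi\|_2^2+\langle\chi',(I-F)\chi'\rangle=\mathbf E\,\chi_U^2+\tfrac12\,\mathbf E(\chi'_U-\chi'_{U'})^2 .$$

If $\tau\sim\Gamma(a)$, then $\mathbf Ee^{-\lambda\tau}=(1+\lambda)^{-a}$, so $\mathbf E_us(X_\tau)=(F^as)_u$. Fix the pair $(U,U')$. By taking linear combinations, each of $\chi_U$ and $\chi'_U-\chi'_{U'}$ is the mean of a random variable bounded by a constant $C_f$. One sample of either variable needs $O_f(1)$ walks from $U$ or $U'$, each of expected duration $O_f(1)$. Averaged over the pair, a sample takes time $O_f(1+\bar d)$.

Divide each of the two variables by $C_f$, take a tilted sample of it directly, and run Algorithm 2 with $\theta_k=4\sqrt{Jk}$. Let $R_1,R_2$ be the outputs, and put $R=C_f^2(R_1+R_2/2)$. By Lemma 7(b),
$$\mathbf ER=\mathcal M/n,\qquad\mathbf ER^2=O_f(\mathcal M/n+2^{-J}).$$
The expected number of samples is $O(J)$ for *every* pair $(U,U')$. So $R$ takes expected time $O_f(J(1+\bar d))$.

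The mean of $O_f(2^i\epsilon^{-2})$ copies with $J=2i$ satisfies (1), and Lemma 1 gives the theorem. ∎

### A.6 Proof of Lemma 13

Let $\eta=24\epsilon\le1$. Under hypothesis $\mathsf H_0$, each block is independently rare with probability $f$. Under $\mathsf H_1$ this probability is $f'=(1+\eta)f\le1/2$. In both cases the position of the 1 in a marked block is uniform.

*Reduction to testing.* By Chebyshev's inequality, the number $Z$ of rare blocks is within $\eta fM/4$ of its mean with probability at least $0.99$. On this event the total value $bM+(a-b)Z$ lies in $[afM/2,4afM]$. Its possible values under the two hypotheses are separated by at least $\frac38\eta afM=9\epsilon afM$. So a $(1\pm\epsilon)$-approximation identifies the hypothesis.

Suppose an algorithm reads at most $q/10$ bits in expectation on all inputs with value in this range. Stop it after $q$ reads. The resulting test is correct with probability at least $3/4$ under each hypothesis. By Pinsker's inequality, the relative entropy between its two transcript distributions is $\Omega(1)$. It remains to show that this relative entropy is $O(\eta^2fq/k)$.

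*Information per read.* We strengthen the oracle: the $(\lfloor k/2\rfloor+1)$-th read in a block reveals the entire block. There are at most $2q/k$ such reveals. We may assume that the algorithm never reads a bit it already knows. Given the transcript, the blocks remain independent.

Consider a block in which $j\le k/2$ bits have been read, all of them zero. This observation has likelihood $1$ for a blank block and $1-j/k\ge1/2$ for a marked one. Let $\pi$ and $\pi'$ be the posterior probabilities that the block is rare under $\mathsf H_0$ and $\mathsf H_1$.

The posterior odds are within a factor 2 of the prior odds. The ratio of the odds under the two hypotheses is $1+\eta/(1-f')\le1+2\eta$. Thus
$$\pi\le3f,\qquad\pi\le\pi'\le(1+2\eta)\pi,\qquad\pi'\le2/3 .$$
The relative entropy between the two posterior laws of the type is therefore at most
$$\frac{(\pi'-\pi)^2}{\pi'(1-\pi')}\le36\eta^2f .$$
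Given its type, the block has the same law under both hypotheses, so this bounds the contribution of a reveal.

An ordinary read has the following law under both hypotheses. With probability $1/(k-j)\le2/k$ it reports whether the block is marked, and otherwise it reports 0. By convexity of relative entropy, it contributes at most $72\eta^2f/k$.

The chain rule now bounds the total by $144\eta^2fq/k$. ∎

### A.7 Proof of Theorem 14

The rook's graph on $[q]^2$ joins two nodes if they agree in exactly one coordinate. It is connected and $d$-regular, and its nonzero Laplacian eigenvalues are $q$ and $2q$. Let $G$ consist of $M$ disjoint copies, so $n=Mq^2$. Write $\sigma_u=2s_u-1\in\{\pm1\}$. Let $\bar\sigma_i$ be the mean of $\sigma$ on copy $i$ and $\bar\sigma$ its overall mean. The variance of $s$ is $(1-\bar\sigma^2)/4$.

*The hypotheses.* Under $\mathsf H_0$ all signs are independent and fair. Then
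$$\mathbf E\mathcal P\le\mathbf E\sum_u(z_u-\tfrac12)^2=\tfrac14\operatorname{tr}F^2\le M/2 .$$
So with probability at least $0.98$, we have $\mathcal P\le50M$ and $s$ has variance at least $1/5$.

Let $K=10^4$, $b_j=2^{-j}$ and $f_j=K/(q^2b_j^2)$. There are $\Theta(\log q)$ indices $j\ge1$ with $f_j\le1/2$, and we define $\mathsf H_j$ for each of them. Under $\mathsf H_j$, each copy is independently *biased* with probability $f_j$. A biased copy picks $+b_j$ or $-b_j$ by a fair coin, and its signs are independent with that mean. All other signs are fair.

By Chebyshev's inequality, a biased copy has $|\bar\sigma_i|\ge b_j/2$ with probability at least $1/2$. Since $f_jM/2\ge2K$, a second application shows that at least $f_jM/4$ copies have this property, with probability at least $0.995$. Also $\mathbf E\bar\sigma^2\le(K+1)/n$, so $n\bar\sigma^2\le200(K+1)$ with probability at least $0.995$.

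The vectors $z$ and $s$ have the same mean on each copy. So on these two events, for large $q$,
$$\mathcal P\ge\frac{q^2}4\sum_i(\bar\sigma_i-\bar\sigma)^2\ge\frac{KM}{64}-50(K+1)>150M,$$
and $s$ has variance at least $1/5$.

Suppose the algorithm reads at most $Q/10$ opinions in expectation on every admissible input. Stop it after $Q$ queries and compare its output with $75M$. This distinguishes $\mathsf H_0$ from each $\mathsf H_j$ with probability at least $3/4$. Let $D_j$ be the relative entropy of the transcript under $\mathsf H_0$ with respect to $\mathsf H_j$. Pinsker's inequality gives $D_j\ge1/2$. The theorem therefore follows from
$$\sum_jD_j=O(Q/q^2).\tag{10}$$

*Proof of (10).* All expectations are under $\mathsf H_0$, and we may assume that no query is repeated. Fix a copy. Let $N_t$ be the number of queries to it among the first $t$ queries, and let $S_t$ be the sum of the signs they return. Put
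$$W_t=S_t^2+N_t,\qquad W^*=\max_{t\le Q}W_t .$$
The process $S_t$ is a martingale with $\mathbf ES_Q^2=\mathbf EN_Q$. Doob's $L^2$ inequality gives $\mathbf EW^*\le5\,\mathbf EN_Q$.

Now fix $j$, and write $b=b_j$ and $f=f_j$. The likelihood ratio of a biased copy against a fair copy is
$$\Lambda_t=(1-b^2)^{N_t/2}\cosh(S_t\operatorname{artanh}b).$$
It is a nonnegative martingale with mean 1, and one query multiplies it by at most $1+b\le3/2$.

The likelihood ratio of the whole transcript is the product of $1+f(\Lambda_Q-1)$ over all copies. For $u\ge-1/2$ we have $u-\ln(1+u)\le\min\{u^2,|u|\}$. Since $\mathbf E\Lambda_Q=1$, our copy contributes to $D_j$ the amount
$$-\mathbf E\ln\big(1+f(\Lambda_Q-1)\big)\le f\,\mathbf E\min\{(\Lambda_Q-1)^2,\ |\Lambda_Q-1|\}.\tag{11}$$

Suppose $b^2W_t\le1$. Since $\operatorname{artanh}b\le1.1b$ and $\cosh(1.1u)\le1+u^2$ for $|u|\le1$, we get
$$1-b^2N_t\le\Lambda_t\le1+b^2S_t^2 .$$
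In particular $|\Lambda_t-1|\le b^2W_t$.

Let $\tau$ be the first time with $b^2W_\tau>1$. Then $\Lambda_\tau\le3$, and optional stopping gives
$$\mathbf E\big[|\Lambda_Q-1|;\ \tau\le Q\big]\le\mathbf E\big[\Lambda_\tau+1;\ \tau\le Q\big]\le4\Pr(b^2W^*>1).$$
On the event $\tau>Q$ we have $(\Lambda_Q-1)^2\le(b^2W^*)^2\le1$. Hence (11) is at most $4f\,\mathbf E\big[\min\{1,b^2W^*\}^2\big]$.

Summing over $j$, the total contribution of the copy is at most
$$\frac{4K}{q^2}\,\mathbf E\sum_j\min\{4^j,\ 4^{-j}(W^*)^2\}\le\frac{4K}{q^2}\cdot\frac83\,\mathbf EW^*\le\frac{54K}{q^2}\,\mathbf EN_Q .$$
The numbers $N_Q$ of the different copies add up to at most $Q$. This proves (10). ∎
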